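# Enumeration Is Optimal for Predictive Graph Mining: A Dichotomy for Subgraph-Closed Classes under a Non-uniform SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive graph mining selects a few features from the dictionary $\mathcal H$ of all connected subgraphs of the training graphs. Existing methods search $\mathcal H$ with pruning, and it has been open whether any structural restriction on the data guarantees a saving. In this paper, we answer this question for every graph class that has finitely many node labels and is closed under connected subgraphs, when the pattern size is not bounded by a constant. If the graphs of the class have polynomially many non-isomorphic connected subgraphs, exact selection takes polynomial time. For every other class, finding the subgraph with the largest gradient requires worst-case time $|\mathcal H|^{1-o(1)}$. Finding the best $s$ subgraphs for an unrestricted output layer requires $|\mathcal H|^{s-o(1)}$, where training graphs may have $s$ components. Enumeration attains both exponents, up to the cost of canonical labeling. The lower bounds assume a non-uniform, almost-everywhere form of the strong exponential time hypothesis (SETH), and the ordinary SETH suffices for classes containing all combs. They rest on an unconditional structure theorem, which also gives an unconditional dichotomy for linear programming formulations.

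## 1 Introduction

Subgraph indicators are a standard representation for interpretable graph-level prediction. The Exact subgraph Isomorphism Network (EIN) of Kojima et al. (2025) feeds these indicators to a neural network and selects $s$ of them by iterative hard thresholding. Each iteration must find the subgraphs with the largest gradients in a dictionary $\mathcal H$ that can be exponentially large. The same search occurs in graph boosting and in sparse linear pattern models (Kudo et al., 2004; Saigo et al., 2009; Nakagawa et al., 2016).

All of these methods prune an enumeration tree, and the measured savings are large. However, Yoshida et al. (2021) observe that no general analysis of the pruning rate avoids the exponential worst case, and they identify this as an important open problem of the field. NP-hardness on general inputs does not settle it. Real data have small degrees, small treewidth and few labels, and on such a class a better algorithm might run in time $\sqrt{|\mathcal H|}$, or even in polynomial time.

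We show that, under a form of SETH, this happens on no class closed under connected subgraphs unless the dictionary is already of polynomial size. The difficulty is that the class is arbitrary. We cannot add gadgets or new labels, and a pattern may embed in a training graph in many unintended ways. We overcome this by using the number of patterns in a subtree as a marker that every embedding must respect.

Our contributions are the following.

- We prove that every such class with superpolynomially many patterns contains trees with any prescribed number of independently variable parts. On a logarithmic scale, the choices in these parts account for almost the whole dictionary of the tree. This theorem is unconditional.
- Under Assumption 2.1, we obtain a dichotomy with tight exponents for the gradient step and for best-subset training.
- We show unconditionally that the same boundary governs linear programming formulations, and that finite VC dimension implies polynomial-time selection.

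## 2 Main Results: Complexity of Exact Subgraph Selection

First, §2.1 defines the problems, and §2.2 states the dichotomy. Next, §2.3 presents the structure theorem behind it, and §2.4 gives further consequences.

### 2.1 Problem Definition

Graphs are finite and simple, and their vertices have labels from a fixed finite set $\Sigma$. We write $|G|$ for the number of vertices. Logarithms are binary. An *embedding* is an injective map that preserves labels and edges, and $H\sqsubseteq G$ means that $H$ embeds in $G$. A *pattern* is an isomorphism class of nonempty connected graphs. Let $\psi_H(G)=\mathbb I(H\sqsubseteq G)$, and let $N(G)$ be the number of patterns contained in $G$.

Throughout, $\mathcal G$ is a class of connected graphs closed under connected subgraphs.

**Definition 2.1.** The class $\mathcal G$ has *polynomial growth* if there is $C$ such that $N(G)\le |G|^C$ for all $G\in\mathcal G$. Otherwise it has *superpolynomial growth*.

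The training data are $\{(G_i,y_i)\}_{i\in[n]}$, with repetitions allowed. Here $y_i\in\{-1,1\}$, $|G_i|\le m$, and every component of $G_i$ belongs to $\mathcal G$. The dictionary $\mathcal H$ consists of the patterns contained in some $G_i$. The input may also specify a maximum pattern size, maxpat; in our lower bounds it is large enough to be inactive. We study two problems.

- **Top$(\mathcal G)$:** compute $\max_{H\in\mathcal H}\left|\sum_i y_i\psi_H(G_i)\right|$.
- **Fit$_s(\mathcal G)$:** compute the minimum number of training errors of $g(\psi_{H_1},\dots,\psi_{H_s})$ over all $H_1,\dots,H_s\in\mathcal H$ and all $g:\{0,1\}^s\to\{-1,1\}$.

Fit$_s$ is the $L_{0,2}$-constrained problem of EIN with the 0–1 loss and an unrestricted network after the selected features.

Top is a special case of one EIN iteration. If the first-layer weights are zero, all graphs have the same hidden representation. If the initial class probability is also $1/2$, the cross-entropy gradient for the weights of $H$ is a fixed vector times $\sum_i y_i\psi_H(G_i)$. When that vector is nonzero, thresholding with $s=1$ returns a maximizer for Top. On trees, the value of a maximizer can be computed in polynomial time (Matula, 1978).

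### 2.2 Dichotomy

The baseline is plain enumeration. Start from the components of $G_i$. For each new pattern, delete each edge in turn and record the resulting components. This reaches every pattern of $G_i$, because a proper connected subgraph of a connected graph avoids some edge.

Hence the feature matrix $(\psi_H(G_i))$ is obtained with $O(nm^2|\mathcal H|)$ canonical labelings. These take polynomial time for trees and for bounded degree (Babai and Luks, 1983), and quasi-polynomial time in general (Babai, 2019). Given the matrix, Top takes time $O(n|\mathcal H|)$ and Fit$_s$ takes time $O(n|\mathcal H|^s)$.

Our lower bounds use the following strengthening of SETH (Impagliazzo and Paturi, 2001).

**Assumption 2.1.** For every $\varepsilon>0$ there are $k$ and $\delta>0$ with the following property. No algorithm that receives $2^{\delta\nu}$ bits of advice depending only on $\nu$ decides $k$-SAT on $\nu$ variables in time $2^{(1-\varepsilon)\nu}$ for infinitely many $\nu$.

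We use advice because $\mathcal G$ need not be decidable. We use hardness at all large $\nu$ because the hard graphs of $\mathcal G$ may occur only at widely separated sizes.

**Theorem 2.1.** *Let $s\ge1$ be fixed.*

*(a) If $\mathcal G$ has polynomial growth, then the feature matrix, Top$(\mathcal G)$ and Fit$_s(\mathcal G)$ are computable in polynomial time.*

*(b) Suppose that $\mathcal G$ has superpolynomial growth and Assumption 2.1 holds. Then, for all $a,\varepsilon>0$,*

- *Top$(\mathcal G)$ cannot be solved in time $(nm)^a|\mathcal H|^{1-\varepsilon}$, even when every $G_i$ is a tree;*
- *Fit$_s(\mathcal G)$ cannot be solved in time $(nm)^a|\mathcal H|^{s-\varepsilon}$, even when every $G_i$ is a forest with at most $s$ components.*

The proof is in Appendix C.

**Remark 2.1.** Part (b) applies to all algorithms, whether or not they prune an enumeration tree. It concerns exact selection in the worst case, so it is consistent with high pruning rates on particular datasets.

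**Remark 2.2.** The closure condition cannot be dropped. Complete graphs with one label contain exponentially many patterns, but on them $\psi_H$ depends only on $|H|$.

### 2.3 Product Trees

The following definition describes a tree whose parts vary independently and cannot be confused by an embedding.

**Definition 2.2.** Let $T$ be a tree with subtrees $Z\subseteq F$, where $F$ has an edge. Divide the components of $T-V(Z)$ into groups $0,1,\dots,r$, and let $B_j$ be the subtree formed by $Z$ and group $j$. This structure is an *$r$-product* if $B_0\subseteq F$ and the following conditions hold.

- **(P1)** For every subtree $X$ with $F\subseteq X\subseteq T$, every embedding $X\to T$ fixes $Z$ pointwise and maps $X\cap B_j$ into $B_j$ for all $j$.
- **(P2)** There are at most $2|T|$ subtrees of $T$, called *guards*, such that a pattern $H\sqsubseteq T$ is contained in no guard exactly when it is isomorphic to such an $X$.

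A *$j$-state* is a subtree between $F\cap B_j$ and $B_j$. Two states are *equivalent* if some isomorphism between them fixes $Z$ pointwise. The *width* is the minimum, over $j\in[r]$, of the number of inequivalent $j$-states.

**Theorem 2.2.** *If $\mathcal G$ has superpolynomial growth, then for every $r\ge3$ there is a sequence of $r$-products $T\in\mathcal G$, with widths $M\to\infty$, such that*
$$|T|=M^{o(1)},\qquad N(T)\le M^{r+1+o(1)}.\tag{1}$$

We sketch the proof, which is given in Appendix A. Suppose first that a single vertex can have arbitrarily many large disjoint branches. We give the branches disjoint ranges of sizes, so that they cannot be exchanged.

Otherwise, the graphs have bounded degree apart from repeated small pieces, and some subtree retains a constant fraction of $\log N(G)$. In that subtree, we walk from the center towards the children with the most patterns. We freeze the subtree at the end of the walk and trim the side branches until each has fewer patterns than the frozen part. The frozen part then embeds in only one position, which fixes the whole walk.

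A product encodes bit strings as follows. Suppose $M\ge2|T|$ and put $b=\lfloor\log(M/|T|)\rfloor$. An *assignment* is a map $\alpha:J\to\{0,1\}^b$ with $J\subseteq[r]$. It is *total* if $J=[r]$, and $\alpha\subseteq\beta$ means that $\beta$ extends $\alpha$.

**Lemma 2.1.** *An $r$-product has subtrees $T_\alpha$, one for each assignment, and a list $\mathcal D$ of at most $(r+2)M$ subtrees, with the following properties. Call a pattern $H\sqsubseteq T$* admissible *if it is contained in no member of $\mathcal D$.*

1. *Every admissible $H$ has an assignment $\beta$ such that $H\sqsubseteq T_\alpha\iff\alpha\subseteq\beta$ for all $\alpha$.*
2. *For every total $\beta$, the tree $T_\beta$ is admissible and has assignment $\beta$.*
3. *The list $\mathcal D$ contains a one-vertex tree $D_0$ that is contained in every $T_\alpha$.*

The proof is in Appendix B.

### 2.4 Further Consequences

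A *comb* is a path with pendant vertices, called teeth, attached at distinct path vertices.

**Corollary 2.1.** *If $\mathcal G$ contains all combs with some fixed label, then Theorem 2.1(b) holds under the ordinary SETH.*

The remaining results need no complexity assumption. The *feature polytope* of a dataset is
$$\operatorname{conv}\{(\psi_H(G_i))_{i\in[n]}:H\in\mathcal H\}.$$
Maximizing $\sum_i\delta_i\psi_H(G_i)$ for real weights $\delta_i$ is linear optimization over this polytope. Its *extension complexity* is the least number of facets of a polytope that projects onto it.

**Corollary 2.2.** *If $\mathcal G$ has polynomial growth, its feature polytopes have extension complexity polynomial in $nm$. Otherwise, for every $a$ there are arbitrarily large datasets of trees in $\mathcal G$ whose feature polytopes have extension complexity at least $(nm)^a|\mathcal H|^{1/2}$.*

**Corollary 2.3.** *If the features $\psi_H$ have finite VC dimension on $\mathcal G$, then $\mathcal G$ has polynomial growth, and Theorem 2.1(a) applies.*

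The proofs are in Appendix D.

## 3 Related Work

The pruning bounds of predictive mining originate with Morishita and Sese (2000) and Kudo et al. (2004). They have been extended to boosting (Saigo et al., 2009), safe screening (Nakagawa et al., 2016), metric learning (Yoshida et al., 2021) and neural networks (Kojima et al., 2025). These works guarantee that pruning preserves the answer, but not that it reduces the worst-case cost. Morishita and Sese also prove NP-hardness of finding an optimal itemset. Complexity results for restricted graph classes, such as those of Horváth and Ramon (2010) and Kimelfeld and Kolaitis (2014), concern listing frequent or maximal frequent subgraphs, which is a different task.

Dichotomies over graph classes are known for homomorphism (Grohe, 2007) and for finding a given subgraph (Jansen and Marx, 2015). There the pattern is part of the input, whereas we optimize over patterns. For trees, Goldberg and Jerrum (2000) show that $N(G)$ is #P-complete to compute, and Czabarka et al. (2016) determine its extremal order. We are not aware of an earlier result that extracts a product structure from a lower bound on $N(G)$ alone.

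The last step of our argument uses known techniques. Splitting SAT variables into groups follows Pătraşcu and Williams (2010). Projecting a face onto the correlation polytope follows Fiorini et al. (2015). The case of one vertex with many branches resembles the maximum-weight box problem, whose hardness is studied by Backurs et al. (2016). The main new ingredient is Theorem 2.2.

## 4 Examples

**Polynomial growth.** Paths and cycles have $O(m^2)$ patterns. Graphs with a vertex cover of size $c$ have $O(m^{|\Sigma|2^c})$, since a subgraph is determined by its part on the cover and the number of other vertices with each label and neighborhood.

**Superpolynomial growth.** Combs, trees of diameter at most four, and trees with at most one vertex of degree above two all have superpolynomial growth, even with one label. Thus bounds on the degree, the treewidth and the number of labels do not lower the exponent, even when they are imposed together.

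**Intermediate growth.** For each $t$, take a comb with $t$ teeth spaced $2^{\lceil\sqrt t\rceil}$ apart, and close this family under connected subgraphs. The full combs have $2^{\Theta(\log^2m)}$ patterns, and every member has $2^{O(\log^2m)}$. Top is then solvable in quasi-polynomial time, so one should not expect it to be NP-hard. Theorem 2.1(b) nevertheless applies.

## 5 Conclusions

We classified the worst-case complexity of exact subgraph selection over all finitely labeled classes closed under connected subgraphs. Under Assumption 2.1, selection takes polynomial time exactly when the dictionary has polynomial size, and otherwise no algorithm improves the exponent of enumeration. A guarantee for pruning must therefore use something beyond such a class, for example the distribution of the responses or a tolerance for approximation. Classifying approximate selection remains open.

## A Proof of Theorem 2.2

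A vertex $v$ of $G$ is an *$L$-hub* if $G-v$ has $L$ disjoint connected sets of $L$ vertices, each containing a neighbor of $v$.

In a rooted tree $T$, let $T_v$ consist of $v$ and its descendants. Let $R(v)$ be the number of subtrees of $T_v$ containing $v$, up to rooted isomorphism. We use three elementary facts:

- $R(v)\ge|T_v|$;
- $R$ increases from a child to its parent;
- $R(v)\le|T|\,N(T)$.

### A.1 Auxiliary Lemmas

**Lemma A.1.** *If, for every $L$, some graph in $\mathcal G$ has an $L$-hub, then the conclusion of Theorem 2.2 holds.*

*Proof.* A *broom* is a path starting at a root, with any number of equally labeled leaves attached to its last vertex. Up to rooted isomorphism, a broom has exactly one rooted subtree of each size.

Every sufficiently large rooted tree contains a broom of any prescribed size with the same root, since it has either large depth or a vertex with many equally labeled children. Hence $\mathcal G$ contains trees consisting of a center joined to the roots of arbitrarily many arbitrarily large brooms, which we call *legs*.

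Let $q\ge1$ and $\ell=2^q$. Take such a tree $T$ with $rq$ legs, where leg $i$ has $(i+1)\ell-1$ vertices. Let $Z$ be the center, and let $F$ contain $Z$ and $i\ell$ vertices of leg $i$ for each $i$. Divide the legs into $r$ groups of $q$ legs, and leave group 0 empty.

Let $F\subseteq X\subseteq T$. The center has at least three non-leaf neighbors in $X$, while every other vertex of $T$ has at most two. Thus every embedding $X\to T$ fixes the center and induces a permutation $\pi$ of the legs. Comparing sizes gives $\pi(i)\ge i$ for all $i$, so $\pi$ is the identity. This proves (P1).

Let guard $i$ be $T$ with leg $i$ reduced to $i\ell-1$ vertices. By the previous paragraph, no $X\supseteq F$ embeds in a guard. Conversely, suppose that a subtree embeds in no guard. It contains the center, since otherwise it lies in one leg and hence in the guard of another. Because legs are brooms, it has at least $i\ell$ vertices in each leg $i$ and is isomorphic to a subtree containing $F$. This proves (P2).

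The states of a group are classified by the sizes of its legs, so $M=\ell^q=2^{q^2}$, while $|T|=2^{O(q)}$. A subtree inside one leg is determined by its top vertex and its size. Therefore
$$N(T)\le((rq+1)\ell)^{rq}+|T|^2=M^{r+o(1)}\qquad(q\to\infty).\qquad\square$$

The next lemma shows that isomorphism reduces the number of subtrees of a nearly bounded-degree tree by at most a fixed power.

**Lemma A.2.** *Let a rooted tree $T$ be obtained from a rooted tree $T^\circ$ of maximum degree at most $\Delta\ge1$ by attaching $\lambda_v$ new leaves to each $v\in T^\circ$. Define*
$$\sigma(v)=(\lambda_v+1)\prod_{c\text{ child of }v\text{ in }T^\circ}(\sigma(c)+1).$$
*Then $\sigma(\mathrm{root})\le(2|T|N(T))^C$, where $C$ depends only on $\Delta$.*

*Proof.* Let $A=\max\{10,\Delta+1\}$, and define $\gamma$ by $2^{2A\Delta\gamma}=1.1$. Then $\gamma\le1/A$ and $(2A)^\gamma\le1.1$. Call $v$ *big* if $|T_v|\ge2A$. A vertex that is not big has $\sigma(v)+1\le2^{2A}$. It therefore suffices to prove, by induction, that every big vertex satisfies
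$$R(v)\ge A\sigma(v)^\gamma.\tag{2}$$

Suppose that $v$ has $j\le\Delta$ big children and $u$ other children in $T$. Put $\Pi=\prod_{c\text{ big}}(\sigma(c)+1)^\gamma$. Since $\lambda_v\le u$,
$$\sigma(v)^\gamma\le1.1\,(u+1)^\gamma\,\Pi.\tag{3}$$
For a big child $c$, induction and $A\gamma\le1$ give $R(c)+1\ge A(\sigma(c)+1)^\gamma$. Since $R(c)\ge2A$, we also have $R(c)-1\ge(A-1)(\sigma(c)+1)^\gamma$.

If $j=0$, then
$$R(v)\ge|T_v|\ge(2A)^{1-\gamma}(u+1)^\gamma\ge1.1A(u+1)^\gamma,$$
and (3) gives (2).

If $j=1$ and $u=0$, then $R(v)=R(c)+1$ and $\sigma(v)=\sigma(c)+1$, so (2) holds.

In the remaining cases, choose a rooted subtree with at least two vertices in each big child. Add the first $i$ other children as leaves, where $0\le i\le u$. The resulting rooted tree determines $i$ and the multiset of chosen subtrees. Hence
$$R(v)\ge(u+1)\frac{(A-1)^j}{j!}\,\Pi.$$
If $j=1$ and $u\ge1$, then $(u+1)^{1-\gamma}(A-1)\ge1.1A$. If $2\le j\le A-1$, then $(A-1)^j/j!\ge(A-1)^2/2\ge1.1A$. In both cases (3) gives (2). $\square$

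**Lemma A.3.** *For every $L$ there is $C=C(L,\Sigma)$ such that every connected graph $G$ with $m\ge2$ vertices and no $L$-hub has a subtree $T$ with $N(G)\le(mN(T))^C$.*

*Proof.* Let $W$ be $m$ times the largest value of $N(T)$ over subtrees $T$ of $G$. All implicit constants depend only on $L$ and $\Sigma$.

*Step 1: reduction to bounded degree.* For a vertex $v$, take a maximal family of disjoint connected $L$-sets in $G-v$, each containing a neighbor of $v$. Let $Y_v$ be their union together with $v$. Then $|Y_v|\le L^2$. By maximality, every component of $G-Y_v$ adjacent to $v$ has fewer than $L$ vertices.

Call a vertex *high* if its degree is at least $D=L+L^2$. The components just described contain no high vertex. A *piece* is a component, with fewer than $L$ vertices, of the graph obtained by deleting all high vertices. Two pieces are *twins* if some isomorphism between them preserves adjacency to each high vertex.

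Let $G^\circ$ be obtained from $G$ by deleting all but one piece of every twin class. Mapping each piece onto the retained twin gives a homomorphism $\rho:G\to G^\circ$ that is the identity on $G^\circ$. In particular, $G^\circ$ is connected.

Consider a high vertex $v$ and the components of $G-Y_v$ adjacent to it. At most $L^2D$ of them are adjacent to a vertex of $Y_v$ that is not high. All the others are pieces whose neighbors lie in $Y_v$, and these fall into $O(1)$ twin classes. Hence $G^\circ$ has maximum degree at most some $\Delta=O(1)$.

Let $\mu_\tau$ be the size of a twin class $\tau$. A subgraph $H$ meets a piece and its incident edges in one of $O(1)$ ways. Up to permuting twins, $H$ is determined by $\rho(H)$ and, for each class with $\mu_\tau\ge2$, the number of pieces met in each way. Let $S(G^\circ)$ be the number of connected subgraphs of $G^\circ$, without identifying isomorphic ones. Then
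$$N(G)\le S(G^\circ)\prod_\tau\mu_\tau^{O(1)}.\tag{4}$$

*Step 2: the multiplicities.* Assign each class with $\mu_\tau\ge2$ to one of its high neighbors. Each vertex receives at most $\Delta$ classes. Take a spanning tree of $G^\circ$. For every deleted piece whose class is assigned to $v$, attach to $v$ one neighbor of $v$ from that piece.

The result is a subtree of $G$. In the notation of Lemma A.2, we have $\mu_\tau\le\lambda_v+1$ whenever $\tau$ is assigned to $v$. That lemma gives
$$\prod_\tau\mu_\tau\le\prod_v(\lambda_v+1)^\Delta\le\sigma(\mathrm{root})^\Delta\le W^{O(1)}.\tag{5}$$

*Step 3: connected subgraphs of $G^\circ$.* Over all rooted subtrees of $G^\circ$, let $\sigma^*$ be the largest number of subtrees containing the root, again without identifying isomorphic ones. Lemma A.2 with all $\lambda_v=0$ gives $\sigma^*\le W^{O(1)}$.

Let $h$ be the number of *branch vertices* of $G^\circ$, meaning those of degree at least three. If $h=0$, then $S(G^\circ)\le m^2+1$. Otherwise, choose at least $h/(\Delta^2+1)$ branch vertices at pairwise distance at least three. Their stars are disjoint and so extend to a spanning tree, which has at least $h/(\Delta^2+1)+2$ leaves. Thus $h\le(\Delta^2+1)\log\sigma^*$.

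The edges of $G^\circ$ split into at most $\Delta h$ *threads*. These are paths, possibly closed, whose inner vertices have degree two and whose ends do not. At most $m^2$ connected subgraphs contain no branch vertex. For any other connected subgraph, define its *core* to consist of its branch vertices and the threads that it contains completely. The core is connected, and there are at most $2^{(\Delta+1)h}$ possible cores.

Fix a core, and let $\ell_1,\ell_2,\dots$ be the lengths of the other threads incident to it. A subgraph with this core contains a proper initial segment, possibly empty, from each end of these threads. So there are at most $\prod_i\ell_i^2$ such subgraphs.

On the other hand, take a spanning tree of the core and attach the $\ell_i-1$ inner vertices of each of these threads as a pendant path. This shows that $\sigma^*\ge\prod_i\ell_i$. Therefore
$$S(G^\circ)\le m^2+2^{(\Delta+1)h}(\sigma^*)^2\le W^{O(1)}.$$
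Combining this with (4) and (5) proves the lemma. $\square$

**Lemma A.4.** *Fix $L$ and $r$. Consider a sequence of trees $T$ with no $L$-hub, with $|T|\le m$ and $N(T)=m^{\omega(1)}$. All but finitely many of them contain an $r$-product $T'$, of width $M$, with $m=M^{o(1)}$ and $N(T')\le M^{r+1+o(1)}$.*

*Proof.* *Step 1: the path $Z$.* Fix a longest path $P$. All longest paths of a tree have the same middle vertex or middle edge, called the center. Direct $T$ away from its center. If the center is an edge, treat its two ends as the roots of the two sides. Let $v_0$ be a root with the largest value of $R$.

Every subtree has a top vertex or contains the central edge. Hence $N(T)\le mR(v_0)+R(v_0)^2$, and $R(v_0)=m^{\omega(1)}$.

Let $v_{i+1}$ be a child of $v_i$ with the largest value of $R$, continuing until a leaf is reached. Fewer than $L$ children $c$ of $v_i$ have $|T_c|\ge L$. The other children contribute a multiset over $O(1)$ rooted isomorphism types. Thus
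$$\log R(v_i)\le L\log R(v_{i+1})+O(\log m).\tag{6}$$

Put $i_0=0$. For $j=1,\dots,r+2$, let $i_j$ be the first index with $R(v_{i_j})\le R(v_{i_{j-1}})^{1/2}$. By (6) and induction on $j$, all sufficiently late trees of the sequence satisfy
$$\log R(v_{i_j})\ge\frac{\log R(v_{i_{j-1}})}{4L}=\omega(\log m).$$
Let $z=v_{i_{r+2}}$ and $\Lambda=R(z)=m^{\omega(1)}$. Let $Z$ be the path from $v_0$ to $z$.

*Step 2: the groups.* Segment $j$ consists of the vertices $v_i$ with $i_{j-1}\le i<i_j$. Let $C_j$ be the subtree formed by $Z$ and all $T_c$, where $c\notin Z$ is a child of a vertex in segment $j$. For a tree $C\supseteq Z$, let $\kappa(C)$ be the number of its subtrees containing $Z$, up to isomorphisms fixing $Z$ pointwise.

A rooted subtree at $v_{i_{j-1}}$ is determined by how far it follows the segment, by its side branches there, and by its part in $T_{v_{i_j}}$. Hence $R(v_{i_{j-1}})\le m\,\kappa(C_j)\,R(v_{i_j})$, and so
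$$\kappa(C_j)\ge R(v_{i_j})/m\ge\Lambda/m.$$

The path $P$ leaves $Z$ at no more than two vertices. Keep $r$ segments that contain neither of them, and renumber these as $1,\dots,r$.

From each retained $C_j$, delete leaves outside $Z$ one at a time until $\kappa\le\Lambda/m$. Call the result $B_j$. One deletion divides $\kappa$ by at most $m$. Indeed, a subtree containing the deleted leaf arises from one without it by attaching a leaf with a known label at one of fewer than $m$ vertices. Thus
$$\Lambda/m^2\le\kappa(B_j)\le\Lambda/m.\tag{7}$$
Set $F=B_0=Z\cup P\cup T_z$ and $T'=B_0\cup B_1\cup\dots\cup B_r$.

*Step 3: conditions (P1) and (P2).* Let $F\subseteq X\subseteq T'$, and let $\varphi:X\to T'$ be an embedding. It maps $P$ to a longest path, so it preserves the center. It therefore preserves depth and the parent relation.

The subtree of $T'$ below $\varphi(z)$ contains a rooted copy of $T_z$, so it has at least $\Lambda$ rooted isomorphism types of subtrees. Now consider any vertex $w\ne z$ of $T'$ at the depth of $z$. There are two possibilities.

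- If $w$ lies on $P$, its descendants in $T'$ form a path, which has at most $m<\Lambda$ types.
- If $w$ lies in a side branch of some $B_j$, it has at most $\kappa(B_j)<\Lambda$ types.

Hence $\varphi(z)=z$, and $\varphi$ fixes $Z$ pointwise. All branches at any one vertex of $Z$ belong to the same group, so (P1) follows.

In particular, $\varphi$ maps $F=B_0$ onto itself. Take as guards the two components of $T'-e$ for each edge $e$ of $F$. A pattern contained in $T'$ is in no guard exactly when all of its images contain $F$. This proves (P2).

*Step 4: counting.* By (7), $M=\Lambda^{1-o(1)}$, so $m=M^{o(1)}$. The subtrees of $T'$ disjoint from $Z$ give at most $m\Lambda$ patterns. Every other subtree is determined by an interval of $Z$, the lengths of at most two parts of $P$, its part in $T_z$, and its state in each $B_j$. Hence
$$N(T')\le m\Lambda+m^4\Lambda^{r+1}=M^{r+1+o(1)}.\qquad\square$$

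### A.2 Proof of the Theorem

If $L$-hubs occur in $\mathcal G$ for every $L$, apply Lemma A.1. Otherwise, fix an $L$ for which none occurs. Choose a sequence of graphs $G\in\mathcal G$ with $N(G)=|G|^{\omega(1)}$. Lemma A.3 gives subtrees $T$ with $N(T)=|G|^{\omega(1)}$. Lemma A.4 with $m=|G|$ gives the required products, which belong to $\mathcal G$ by closure. $\square$

## B Proof of Lemma 2.1

Write $X'\preceq Y'$ if some embedding $X'\to Y'$ fixes $Z$ pointwise. For subtrees $X\supseteq F$ and $Y\supseteq B_0$ of $T$,
$$X\sqsubseteq Y\iff X\cap B_j\preceq Y\cap B_j\ \text{ for all }j\in[r].\tag{8}$$
The forward implication is (P1). For the converse, combine the $r$ embeddings with the identity on $B_0$.

States have at most $|T|$ different sizes. So, for each $j$, there is a set $\mathcal A_j$ of $2^b$ inequivalent $j$-states of equal size. Identify $\mathcal A_j$ with $\{0,1\}^b$. Let $T_\alpha$ be obtained from $T$ by replacing $B_j$ with $\alpha(j)$ for each $j$ in the domain of $\alpha$.

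The list $\mathcal D$ consists of the following trees:

- the guards;
- a single vertex $D_0$ of $Z$;
- for each $j$, each $A\in\mathcal A_j$ and each leaf $u\notin Z$ of $A$, the tree $T$ with $B_j$ replaced by $A-u$.

Its length is at most $2|T|+1+r2^b|T|\le(r+2)M$. Property 3 is immediate.

Let $H$ be admissible. By (P2), it is isomorphic to some $X\supseteq F$. Suppose that $X\cap B_j\preceq A$ for some $A\in\mathcal A_j$. If the image were a proper subtree of $A$, it would miss a leaf $u\notin Z$, and (8) would place $H$ in a member of $\mathcal D$. Hence $X\cap B_j$ is equivalent to $A$, and $A$ is unique. Set $\beta(j)=A$ when such an $A$ exists, and leave $\beta(j)$ undefined otherwise. Property 1 now follows from (8).

Finally, let $\beta$ be total. The tree $T_\beta$ contains $F$, so it is contained neither in a guard nor in $D_0$. Since $\beta(j)$ is larger than every $A-u$ with $A\in\mathcal A_j$, (8) excludes the other members of $\mathcal D$. The construction above gives $T_\beta$ the assignment $\beta$. This proves property 2. $\square$

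## C Proof of Theorem 2.1

### C.1 Part (a)

By Lemma 2.1, the trees of Lemma A.1 have at least $2^b=|T|^{\omega(1)}$ patterns. So polynomial growth excludes $L$-hubs for some $L\ge2$.

Encode the $i$-th label by attaching $i+1$ new leaves to every vertex that carries it. The resulting unlabeled graphs contain no subdivision of the tree formed by a center and $L$ pendant paths of $L+1$ vertices. Isomorphism is decidable in polynomial time on graphs that exclude a fixed topological subgraph (Grohe and Marx, 2015).

The dictionary has polynomial size, so the enumeration of §2.2 takes polynomial time even with pairwise isomorphism tests. For Fit$_s$, try all $s$-tuples of patterns and predict the majority label for each feature vector. $\square$

### C.2 Part (b)

We may assume $a\ge1$ and $\varepsilon<1$. For Top, put $s=1$. Take $k$ and $\delta$ from Assumption 2.1 for $\varepsilon/(2s)$. Let $r>k$ be a large constant, and consider the products of Theorem 2.2 with $2^b\ge s$.

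Let $\Phi$ be a $k$-CNF formula on
$$\nu=s(r-1)b=(s(r-1)-o(1))\log M$$
variables. Divide the variables into groups of $b$, indexed by $(p,j)\in[s]\times[r-1]$. A truth assignment is then an $s$-tuple of assignments on $[r-1]$.

Fix distinct words $t_1,\dots,t_s\in\{0,1\}^b$. For an assignment $\alpha$ on a subset of $[r-1]$, let $T^p_\alpha$ be the tree $T_{\alpha'}$, where $\alpha'$ extends $\alpha$ by $r\mapsto t_p$.

**Test graphs.** Consider each $k$-set $J\subseteq[r-1]$ and each tuple $(\alpha_1,\dots,\alpha_s)$ of assignments on $J$. If the tuple satisfies every clause whose variables it all assigns, form the *test graph*
$$T^1_{\alpha_1}\sqcup\dots\sqcup T^s_{\alpha_s}.$$
Let $n_0\le r^kM^{sk}$ be the number of test graphs, and let $Q=\binom{r-1}{k}$.

Suppose that $H_1,\dots,H_s$ are admissible, with assignments $\beta_p$ satisfying $\beta_p(r)=t_p$. By Lemma 2.1, $H_p$ can occur only in the $p$-th component of a test graph. So the test graph contains all $s$ patterns exactly when $\alpha_p\subseteq\beta_p$ for all $p$. This happens for at most one test graph for each $J$. Every clause is covered by some $J$. We obtain the following statement.

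(∗) At most $Q$ test graphs contain all of $H_1,\dots,H_s$. Equality holds exactly when the $\beta_p$ are total and together satisfy $\Phi$.

Every truth assignment is realized by such patterns, by property 2 of Lemma 2.1.

**Reduction to Top.** Put $w=(n_0+1)|\mathcal D|$. The dataset contains:

- each test graph once, with label $1$;
- each member of $\mathcal D$, repeated $n_0+1$ times, with label $-1$;
- $w$ copies of $T$, with label $1$.

Every $H\in\mathcal H$ is contained in $T$, so its score $\sum_iy_i\psi_H(G_i)$ is nonnegative. A pattern that is not admissible has score below $w$. An admissible pattern whose assignment does not map $r$ to $t_1$ has score $w$. By (∗), the optimum equals $w+Q$ exactly when $\Phi$ is satisfiable.

**Reduction to Fit$_s$.** For $I\subseteq[s]$, let $U_I=\bigsqcup_{p\in I}T^p_\emptyset$. The dataset contains:

- each test graph once, with label $1$;
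- $U_{[s]}$, repeated $n_0+1$ times, with label $1$;
- $D\sqcup U_I$ for every $D\in\mathcal D$ and every $I\subsetneq[s]$, repeated $n_0+1$ times, with label $-1$.

The conjunction of admissible patterns with $\beta_p(r)=t_p$ classifies all repeated examples correctly and makes at most $n_0$ errors. Hence every optimal classifier is correct on all repeated examples.

Fix an optimal classifier and $p\in[s]$. The negative example $D_0\sqcup U_{[s]\setminus\{p\}}$ is a subgraph of the positive example $U_{[s]}$. So some selected pattern $H_p$ occurs in the latter and not in the former. Being connected, it occurs in $T^p_\emptyset$ and in no other $T^{p'}_\emptyset$. Thus $H_1,\dots,H_s$ are distinct, and they are all the selected patterns.

The negative example $D\sqcup U_{[s]\setminus\{p\}}$ contains every $H_{p'}$ with $p'\ne p$, so it cannot contain $H_p$. Hence $H_p$ is admissible, with $\beta_p(r)=t_p$. The repeated examples now realize every feature vector, and they force $g$ to be the conjunction. By (∗), the optimum equals $n_0-Q$ exactly when $\Phi$ is satisfiable.

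**Running time.** In both reductions, (1) gives
$$m=M^{o(1)},\qquad n\le M^{sk+1+o(1)},\qquad|\mathcal H|\le N(T)\le M^{r+1+o(1)}.$$
The advice consists of the product, its guards and the sets $\mathcal A_j$. It has $M^{1+o(1)}$ bits, which is at most $2^{\delta\nu}$ when $r$ is large. Given the advice, the dataset can be built in time $M^{sk+1+o(1)}$.

An algorithm with running time $(nm)^a|\mathcal H|^{s-\varepsilon}$ would therefore decide $\Phi$ in time
$$M^{a(sk+1)+(s-\varepsilon)(r+1)+o(1)}.$$
As $r\to\infty$, the ratio of $a(sk+1)+(s-\varepsilon)(r+1)$ to $s(r-1)$ tends to $1-\varepsilon/s$. So, for a sufficiently large fixed $r$, the time is at most $2^{(1-\varepsilon/(2s))\nu}$ for infinitely many $\nu$. This contradicts Assumption 2.1. $\square$

## D Proofs of the Corollaries

**Proof of Corollary 2.1.** Let $Z$ be the path $v_0\dots v_{rq+5}$, and obtain $T$ by attaching a tooth to each of $v_2,\dots,v_{rq+2}$. Let $F=B_0$ consist of $Z$ and the tooth at $v_2$. Divide the other teeth into $r$ groups of $q$.

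The path $Z$ is the unique longest path of $T$, and the tooth at $v_2$ prevents an embedding from reversing it. So (P1) holds, and every embedding of a subtree $X\supseteq F$ covers $F$. As in Lemma A.4, the components of $T-e$ for the edges $e$ of $F$ serve as guards.

Here $M=2^q$, $|T|=O(q)$ and $N(T)\le|T|^22^{rq+1}$, so (1) holds. For every $q$, the advice of Appendix C can be computed in time $M^{1+o(1)}$. Any formula on $\nu$ variables can be padded with $o(\nu)$ variables to fit one of these trees. The reductions are therefore uniform and apply at all large lengths. $\square$

**Proof of Corollary 2.2.** The feature polytope is a projection of a simplex with $|\mathcal H|$ vertices, which proves the first claim.

For the second, take a product from Theorem 2.2. Let the training graphs be the members of $\mathcal D$ and all $T_\alpha$ whose domain has two elements. Then $nm\le M^{2+o(1)}$.

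Setting the coordinates of $\mathcal D$ to zero defines a face spanned by the admissible patterns. On this face, for each two-element set $J$, the coordinates of the $T_\alpha$ with domain $J$ sum to at most one. Imposing equality for all $J$ defines a smaller face, whose vertices correspond to the total assignments $x\in\{0,1\}^{rb}$.

At these vertices, each product $x_ix_j$ is a fixed sum of coordinates. So the face projects onto $\operatorname{conv}\{xx^\top:x\in\{0,1\}^{rb}\}$, whose extension complexity is at least $1.5^{rb}$ (Kaibel and Weltge, 2015). Taking faces and projections does not increase extension complexity. The feature polytope thus has extension complexity at least $M^{r\log1.5-o(1)}$.

On the other hand, $(nm)^a|\mathcal H|^{1/2}\le M^{2a+(r+1)/2+o(1)}$. Since $\log1.5>1/2$, the claim follows for large $r$. $\square$

**Proof of Corollary 2.3.** Suppose that $\mathcal G$ has superpolynomial growth. For any $r\ge3$, take an $r$-product with $b\ge1$, and consider the $r$ trees $T_{j\mapsto0^b}$ for $j\in[r]$. By Lemma 2.1, for a total assignment $\beta$, the pattern $T_\beta$ occurs in the $j$-th tree exactly when $\beta(j)=0^b$. These $r$ trees are therefore shattered, and the VC dimension is infinite. $\square$
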